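\documentclass{article}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\usepackage[title]{appendix}
\usepackage[scale=0.7]{geometry}
\usepackage{hyperref}
\title{The Price of Not Knowing the Task in Semantic Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Raw}{R_{\mathrm{aw}}}
\newcommand{\Rag}{R_{\mathrm{ag}}}
\newcommand{\Rdet}{R_{\mathrm{det}}}
\newcommand{\Rpost}{R_{\mathrm{post}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
A semantic encoder can be designed for one known task, for all tasks at once, or to preserve the conditional distribution of the meaning. This paper determines the worst-case exchange rates from the first goal to the other two. We consider one-shot, fixed-length compression of an arbitrary finite source, tasks with utilities in $[0,1]$, and encoders with local but no common randomness. Suppose that every task can be served with regret $\epsilon$ by an $R$-bit encoder of its own. We prove that for every integer $m\ge2$, a single encoder with $\frac{m}{m-1}R+O(\log\frac m\delta)$ bits serves all tasks with regret $m\epsilon+\delta$, whatever the alphabet sizes. This staircase is exact. For non-integer $c>1$, small fixed $\epsilon$ and large $R$, the worst-case number of bits for regret $c\epsilon$ is unbounded if $c<2$ and is $\frac{\lfloor c\rfloor}{\lfloor c\rfloor-1}R+O(1)$ if $c>2$. Preserving the conditional distribution within expected total variation $c\epsilon$ is exponentially more expensive: the worst-case number of \emph{bits} is unbounded if $c<3$ and is $2^{R/(\lfloor c\rfloor-2)+O(\log R)}$ if $c>3$. As a consequence, for every sequence of finite sources, one deterministic encoder attains vanishing regret on all tasks at the asymptotic rate that task-specific encoders need for the hardest task.
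\end{abstract}

\section{Introduction}

Semantic communication asks that a message keep its meaning rather than its symbols. Meaning is usually made precise through a task known at both ends, and the compression limit is then an indirect rate-distortion function \cite{LSZP}. In AI-assisted systems, however, a message is often encoded before anyone knows how it will be used. It is therefore natural to ask how many bits are needed to keep the meaning for every later use.

Zhao, Ma, Li, Yuan, Ye and Zhou \cite{Zhao} observed that an observation is typically ambiguous, so that a point estimate of its meaning may discard what matters. They proposed to constrain the distance between the conditional distributions of the meaning given the original and the reconstructed observations, and studied this constraint letter by letter with tools from rate-distortion-perception theory \cite{BM}. A small total variation (TV) distance between these distributions protects every task with bounded utility. Two questions remain. How much more does it cost to protect all tasks than to protect the hardest one? And must the conditional distribution be preserved in order to do so?

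Protecting all tasks is the classical notion of approximate sufficiency of Blackwell and Le Cam \cite{Blackwell,LeCam}; see \cite{deHeide} for a recent account of the exact case. In information theory it appears as blind compression of distributions. The rate of a memoryless source at vanishing error is given in \cite{KI}, and the rate for many samples from a smooth parametric family in \cite{HT}. Anshu, Leung and Touchette \cite{ALT} proved lower bounds at non-vanishing error and asked for the trade-off between error and rate. Common randomness helps in such simulation problems \cite{Winter,Cuff}, and Newman's argument \cite{Newman} removes it only at a cost that grows with the alphabets.

Several recent works study one encoder for many tasks. When the tasks are Boolean functions of the observation, Hu, Jayant, Li, Okoroafor and Shetty \cite{Hu} construct a deterministic encoder whose length is controlled by the dual VC dimension and matches the worst-case public-coin length up to a constant factor. Multitask information bottlenecks are analysed in \cite{SW}, and libraries of encoders for a finite list of log-loss tasks in \cite{Tang}. To our knowledge, no earlier result bounds the rate for all decision problems by the rate for the hardest one, for every source and without a dimension parameter.

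In this paper, we answer both questions in the worst case over finite sources, for one-shot fixed-length codes with local randomness. Suppose that each task with utility in $[0,1]$ has its own $R$-bit encoder with regret at most $\epsilon$, and allow a single encoder the tolerance $c\epsilon$. For small fixed $\epsilon$ and large $R$, the worst-case numbers of bits are those of Table~\ref{tab}. Serving all tasks has a bounded price once the regret may more than double, and the price tends to one as $c$ grows. Preserving the conditional distribution can be exponentially more expensive at every fixed $c>3$. The upper bounds hold for every source. They come from applying an approximately sufficient channel twice and tracking how fast the posterior weight of the true meaning can fall. The lower bounds come from two explicit families of sources.

\begin{table}[ht]
\centering
\caption{Worst-case number of bits at tolerance $c\epsilon$. The first row is exact up to $O(1)$ bits and the second up to a factor $O(R)$.}\label{tab}
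\medskip
\begin{tabular}{c|c|c|c|c}
 & $1<c<2$ & $2<c<3$ & $3<c<4$ & $m<c<m+1$, $m\ge3$\\ \hline
serving all tasks & $\infty$ & $2R$ & $\frac32R$ & $\frac{m}{m-1}R$\\[2pt]
preserving $p_{S|X}$ & $\infty$ & $\infty$ & $2^{R}$ & $2^{R/(m-2)}$
\end{tabular}
\end{table}

Section~\ref{sec:form} sets up the model and the rate functions. Section~\ref{sec:main} states the main theorems, and Section~\ref{sec:ext} constructs the extremal sources. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

As in \cite{Zhao}, a semantic source is a pair $(S,X)$, where $S$ is the intrinsic meaning and $X$ is the extrinsic observation. Its joint law $P$ on the finite set $\mathcal S\times\mathcal X$ is known, and we discard symbols of probability zero. The encoder sees only $X$ and sends a message $W$ over a perfect channel.

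An \emph{$N$-message encoder} is a channel from $\mathcal X$ to $\{1,\dots,N\}$, and its rate is $\log N$ bits. Logarithms are to base two. The encoder may use local randomness, but it shares none with the receiver.

\textbf{Remark:} The model is one-shot. The pair $(S,X)$ may be a whole block $(S^n,X^n)$ with arbitrary memory, in which case a task may depend on all of $S^n$. Unlike \cite{Zhao}, we use fixed-length messages and do not measure distortion letter by letter.

\subsection{What Should a Semantic Code Preserve?}

The receiver uses the message to choose an action, so the operational loss is a loss of utility.

\begin{definition} Task and Regret:
A task is a function $u:\mathcal S\times\mathcal A\to[0,1]$ with a finite action set $\mathcal A$. The value of a random variable $Z$ is $V_u(Z)=\E\max_{a}\E[u(S,a)\mid Z]$. The regret of an encoder is $V_u(X)-V_u(W)$.
\end{definition}

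The alternative of \cite{Zhao} makes no reference to a task. We use it with the TV distance $\tv(p,p')=\frac12\|p-p'\|_1$.

\begin{definition} Semantic Probability Distortion:
The semantic probability distortion of an encoder is $\E\,\tv(p_{S|X},p_{S|W})$.
\end{definition}

\subsection{Mathematical Formulation}

The first two rate functions below differ only in the order of the quantifiers.

\begin{definition} Operational Rate Functions:
\begin{itemize}
\item The task-aware rate $\Raw(\epsilon)$ is the least $\log N$ such that for every task, some $N$-message encoder has regret at most $\epsilon$.
\item The task-agnostic rate $\Rag(\epsilon)$ is the least $\log N$ such that some $N$-message encoder has regret at most $\epsilon$ for every task. It is denoted by $\Rdet(\epsilon)$ if the encoder must be deterministic.
\item The posterior rate $\Rpost(\epsilon)$ is the least $\log N$ such that some $N$-message encoder has semantic probability distortion at most $\epsilon$.
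\end{itemize}
\end{definition}

The map $p\mapsto\max_a\sum_sp(s)u(s,a)$ is $1$-Lipschitz in TV distance. Hence
\begin{equation}
\Raw(\epsilon)\le\Rag(\epsilon)\le\min\{\Rdet(\epsilon),\Rpost(\epsilon)\}.
\end{equation}

For a channel $T$ from $\mathcal X$ to itself, write $(PT)(s,y)=\sum_xP(s,x)T(y|x)$ and $\mathcal L(T)=\sum_y\max_xT(y|x)$. The quantity $\log\mathcal L(T)$ is the maximal leakage of $T$ \cite{IWK}.

\begin{definition} Information Rate Function:
\begin{equation}
R^I(\epsilon)=\log\min\{\mathcal L(T):\ \tv(P,PT)\le\epsilon\}.
\end{equation}
\end{definition}

This minimum is a linear program. Its constraint says that the reconstruction is related to the meaning in nearly the same way as the original observation is.

\section{Task-Agnostic Rate-Distortion Theory}\label{sec:main}

We first express the operational rates as simulation problems. Let $\mathcal T_N$ be the set of channels from $\mathcal X$ to itself that consist of an $N$-message encoder followed by a stochastic decoder. Its convex hull consists of the $N$-message schemes with common randomness.

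\begin{proposition}\label{prop:dual} Simulation Form:
\begin{enumerate}
\item[(a)] An encoder has regret at most $\epsilon$ for every task if and only if some decoder outputs $\hat X$ with $\tv(P,P_{S\hat X})\le\epsilon$.
\item[(b)] $\Raw(\epsilon)\le\log N$ if and only if $\tv(P,PT)\le\epsilon$ for some $T\in\operatorname{conv}\mathcal T_N$.
\item[(c)] $R^I(\epsilon)\le\Raw(\epsilon)$, and $\Raw(\epsilon+\delta)\le R^I(\epsilon)+\log(1+\ln\frac1\delta)$ for $0<\delta<1$.
\end{enumerate}
\end{proposition}

Part (a) is Le Cam's randomization criterion \cite{LeCam}, and the other parts are standard consequences of the minimax theorem and rejection sampling \cite{HJMR}. A proof is included in Appendix~\ref{app:dual}. By (b), knowing the task is worth exactly as much as unlimited common randomness. Our first theorem removes both.

\begin{theorem}\label{thm:ag}
For every finite source, every integer $m\ge2$, every $\epsilon\ge0$ and every $0<\delta<1$,
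\begin{equation}
\max\big\{\Rag(m\epsilon+\delta),\ \Rdet((2m-1)\epsilon+\delta)\big\}\le\frac{m}{m-1}R^I(\epsilon)+8\log\frac{10m}{\delta}.
\end{equation}
\end{theorem}

The idea is as follows. Let $T$ attain $R=R^I(\epsilon)$. It cannot in general be simulated cheaply without common randomness, so we apply it twice, forming the chain $S-X_0-X_1-X_2$ with $X_0=X$. This costs regret $2\epsilon$. We then replace $X_1$ by an index into a random codebook, as in the soft covering method \cite{Wyner,Cuff}. The rate needed is $R$ plus the drop, from $X_1$ to $X_2$, in the log-posterior of the true meaning. Measured against the prior, this log-posterior essentially lies in $[0,R]$. Since $(S,X_1)$ and $(S,X_2)$ have nearly the same law, any fixed level is crossed with probability at most about $\epsilon$. A drop larger than $R/(m-1)$ must cross one of $m-2$ levels, which accounts for the remaining regret $(m-2)\epsilon$. The level-crossing estimate is proved in Appendix~\ref{app:drop} and the theorem in Appendix~\ref{app:ag}.

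\textbf{Remark:} The bound on $\Rag$ for $m=2$ also holds for restricted families of tasks. Let $\mathcal F\subseteq[0,1]^{\mathcal S}$ be nonempty, compact and convex, for example a class of Lipschitz functions, and admit only tasks with $u(\cdot,a)\in\mathcal F$ for all $a$. The corresponding rates satisfy
\begin{equation}\label{eq:family}
\Rag^{\mathcal F}(2\epsilon+\delta)\le2\Raw^{\mathcal F}(\epsilon)+8\log(20/\delta).
\end{equation}
This is shown at the end of Appendix~\ref{app:ag}.

The same estimate bounds the posterior rate, but now the drop enters exponentially.

\begin{theorem}\label{thm:post}
There is an absolute constant $C$ such that for every finite source, every integer $m\ge3$, every $\epsilon\ge0$ and every $0<\delta<1$,
\begin{equation}
\Rpost(m\epsilon+\delta)\le C\Big(\frac m\delta\Big)^{9}\big(1+R^I(\epsilon)\big)\,2^{R^I(\epsilon)/(m-2)}.
\end{equation}
The bound is attained by a deterministic encoder.
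\end{theorem}

The proof, in Appendix~\ref{app:post}, describes the conditional distribution by about $2^{R/(m-2)}$ samples from the reverse channel of $T$.

Our main result is that both staircases are exact. For given $c$ and $\epsilon$, define
\begin{equation}
\Phi_{\mathrm{ag}}(R)=\sup\Rag(c\epsilon),\qquad\Phi_{\mathrm{post}}(R)=\sup\Rpost(c\epsilon),
\end{equation}
where the suprema are over all finite sources with $\Raw(\epsilon)\le R$.

\begin{theorem}\label{thm:main}
Let $c>1$ be a non-integer and let $m=\lfloor c\rfloor$. There is $\epsilon_0(c)>0$ such that, for each fixed $0<\epsilon\le\epsilon_0(c)$ and all sufficiently large $R$,
\begin{align}
\Phi_{\mathrm{ag}}(R)&=\begin{cases}\infty,&c<2,\\ \dfrac{m}{m-1}R+O(1),&c>2,\end{cases}\label{eq:stair1}\\
\log\Phi_{\mathrm{post}}(R)&=\begin{cases}\infty,&c<3,\\ \dfrac{R}{m-2}+O(\log R),&c>3.\end{cases}\label{eq:stair2}
\end{align}
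The implied constants depend only on $c$ and $\epsilon$. Formula \eqref{eq:stair1} holds for all $0<\epsilon\le1/(m+1)$.
\end{theorem}

The converse parts rest on the sources of Section~\ref{sec:ext}, and the proof is completed in Appendix~\ref{app:main}. By Proposition~\ref{prop:dual}, formula \eqref{eq:stair1} is also the exact worst-case cost of removing common randomness from one-shot blind compression of classical distributions.

Since $m/(m-1)\to1$, the price of not knowing the task disappears at vanishing regret. For a sequence of finite sources indexed by $n$, and for each of our rate functions $R_\bullet$, put
\[
\bar R_\bullet=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\tfrac1nR^{(n)}_\bullet(\epsilon).
\]

\begin{corollary}\label{cor}
Every sequence of finite sources satisfies $\bar R_{\mathrm{det}}=\bar R_{\mathrm{ag}}=\bar R_{\mathrm{aw}}=\bar R^I$. There is a sequence of finite sources, with rapidly growing alphabets, for which this common value is $0$ and $\bar R_{\mathrm{post}}=\infty$.
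\end{corollary}

No stationarity or ergodicity is assumed. The proof is also in Appendix~\ref{app:main}.

\section{Extremal Semantic Sources}\label{sec:ext}

Both constructions use a ladder of observation qualities. The observation includes a type $J$, independent of $S$, that says which rung it is on, and each rung has probability $\epsilon$. With common randomness, an observation on one rung can cheaply be turned into one on the next rung down. Only the top rung is then missing from the output, so the regret is $\epsilon$. A short code of the stronger kind loses every rung.

\subsection{A Walk Along the Moment Curve}

Fix integers $m\ge1$ and $K\ge2$, a prime $q>\max\{m,K\}$, and $0<\epsilon\le1/(m+1)$. Let $S=V_0$ be uniform on $\mathbb F_q^m$, and let
\begin{equation}
V_j=V_{j-1}+\mu(t_j),\qquad\mu(t)=(t,t^2,\dots,t^m),
\end{equation}
with $t_1,\dots,t_m$ uniform on $\mathbb F_q$. Let $H$ be uniform on the set $\mathcal H$ of maps $\mathbb F_q\to\{1,\dots,K\}$ whose fibres all have size $\lfloor q/K\rfloor$ or $\lceil q/K\rceil$. Let $J$ take each of the values $0,\dots,m$ with probability $\epsilon$, and the value $\perp$ otherwise. The variables $S,t_1,\dots,t_m,H,J$ are independent. The observation is
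\begin{equation}
X=\begin{cases}(0,V_0),&J=0,\\ (j,V_j,H,H(t_j)),&J=j\in\{1,\dots,m\},\\ \perp,&J=\perp.\end{cases}
\end{equation}

\begin{theorem}\label{thm:walk}
This source has $\Raw(\epsilon)\le\log(mKq^{m-1}+1)$. For every $N$-message encoder, the supremum of the regret over all tasks is at least
\begin{equation}
(m+1)\Big(\epsilon-\frac2K-m^m\sqrt{N/q^m}\Big).
\end{equation}
\end{theorem}

Common randomness saves one of the $m$ coordinates, because the encoder can steer the walk so that this coordinate takes an agreed value. Without it, the expansion of the walk forces the encoder to pay for all $m$. See Appendix~\ref{app:walk}.

\subsection{A Hierarchy of Ambiguous Descriptions}

Fix integers $k\ge0$ and $K\ge2$, a positive multiple $D$ of $K$, and $0<\epsilon\le1/(k+K+1)$. Put $D_1=\dots=D_k=D$ and $D_{k+1}=K2^D$, and write $[D_i]=\{1,\dots,D_i\}$. Let $S=(\xi_1,\dots,\xi_{k+1})$ be uniform on $[D_1]\times\dots\times[D_{k+1}]$. The observation consists of its type and the following data.
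\begin{itemize}
\item Type $k+2$ has probability $\epsilon$ and reveals $S$.
\item Type $i\in\{1,\dots,k+1\}$ has probability $\epsilon$. It reveals $\xi_1,\dots,\xi_{i-1}$ and a uniformly random subset of $[D_i]$ of size $D_i/K$ that contains $\xi_i$.
\item Type $0$ has probability $(K-1)\epsilon$. It reveals a uniformly random subset of $[D_1]$ of size $(1-1/K)D_1$ that contains $\xi_1$.
\item Type $\perp$ has the remaining probability and reveals nothing.
\end{itemize}

\begin{theorem}\label{thm:tree}
This source has $\Raw(\epsilon)\le\log((k+2)KD^k)$. For any probability distributions $g_1,\dots,g_N$ on $\mathcal S$,
\begin{equation}\label{eq:tree}
\E\min_w\tv(p_{S|X},g_w)\ge(k+3)\Big(1-\frac1K\Big)\epsilon-\sqrt{\frac{K\ln N}{2D}}-N2^{-D}.
\end{equation}
In particular, the right side is a lower bound on the semantic probability distortion of every $N$-message encoder.
\end{theorem}

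The proof is in Appendix~\ref{app:tree}. Here the ambiguity of an observation is a list of candidate meanings. Naming this particular list takes order $D$ bits or more, while an equally useful list can be supplied much more cheaply.

\textbf{Remark:} The theory in \cite{Zhao} takes the receiver's distribution to be $p_{S|Y}$ for a reconstruction $Y$, and the experiments there take it to be the output of a fixed classifier applied to $Y$. In either case it has at most $N$ possible values once the common and decoder randomness are fixed. Thus \eqref{eq:tree} applies to both versions, even with unlimited common randomness.

\section{Conclusion}\label{sec:concl}

We compared three goals of semantic compression. For every finite source, one encoder can serve all bounded tasks with $m/(m-1)$ times the bits that the hardest task needs, at $m$ times the regret, up to additive terms that do not depend on the alphabets. This trade-off is exact in the worst case. Preserving the conditional semantic distribution also protects all tasks, but it can take exponentially more bits, and we determined the exponent.

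Some questions remain open. We have not determined the worst case at integer values of $c$, nor whether the factor $2m-1$ for deterministic encoders is optimal. Our converses concern fixed-length codes and use sources that are not memoryless. The corresponding trade-off for variable-length codes may be different.

\begin{appendices}

\section{Proof of Proposition \ref{prop:dual}}\label{app:dual}

Write $\langle u,Q\rangle=\sum_{s,y}u(s,y)Q(s,y)$. For probability distributions $P$ and $Q$, we have $\tv(P,Q)=\max_u\langle u,P-Q\rangle$, where $u$ ranges over $[0,1]^{\mathcal S\times\mathcal X}$. Each such $u$ is a task with action set $\mathcal X$, and $V_u(X)\ge\langle u,P\rangle$.

Suppose an encoder has regret at most $\epsilon$ for every task. Then for each such $u$, some decoder has $\langle u,P-P_{S\hat X}\rangle\le\epsilon$. The decoders form a compact convex set, so by the minimax theorem one decoder works for all $u$. Conversely, let a task $u$ have the optimal rule $a(x)$. The action $a(\hat X)$ loses at most $\tv(P,P_{S\hat X})$. This proves (a).

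The same minimax argument over the compact convex set $\operatorname{conv}\mathcal T_N$ gives the ``only if'' part of (b). Conversely, if $T$ is a mixture of elements of $\mathcal T_N$, the action $a(\hat X)$ loses at most $\epsilon$ on average over the mixture. It therefore loses at most $\epsilon$ for one component.

For (c), the function $\mathcal L$ is convex and is at most $N$ on $\mathcal T_N$, which gives the first inequality. Next let $\mathcal L(T)=L$. Draw common i.i.d.\ proposals from the distribution $y\mapsto\max_{x'}T(y|x')/L$. On input $x$, accept $y$ with probability $T(y|x)/\max_{x'}T(y|x')$. Each proposal is accepted with probability $1/L$, and the first accepted one has law $T(\cdot|x)$. Send its index if it is among the first $\lceil L\ln\frac1\delta\rceil$, and the index $1$ otherwise. The second case has probability at most $\delta$, so (b) gives the second inequality. \hfill$\square$

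\section{The Posterior Drop Lemma}\label{app:drop}

The following notation is used in Appendices \ref{app:drop}--\ref{app:post}. Let $T$ satisfy $\mathcal L(T)=L$ and $\tv(P,PT)\le\epsilon$, and note that $L\ge1$. Let $S-X_0-X_1-X_2$ be the Markov chain in which $(S,X_0)\sim P$ and both further steps use $T$. Write $P_i=PT^i$ for the law of $(S,X_i)$, $p_i$ for the law of $X_i$, and $\pi$ for the law of $S$. By data processing, $\tv(P_i,P_j)\le|j-i|\epsilon$. Let
\[
\Pi_i=P_i(S\,|\,X_i)
\]
be the posterior weight of the true meaning, which is almost surely positive. For a nonnegative array $Q$, write $|Q|$ for its total mass.

For $0<\eta<1$ and an integer $k\ge1$, put
\begin{equation}
\Gamma=16L^{1/k}\eta^{-4},\qquad\mathcal Y_j=\{y:\ \max_xT(y|x)\le(L/\eta)\,p_j(y)\}.
\end{equation}
Summing $p_j(y)<(\eta/L)\max_xT(y|x)$ over $y\notin\mathcal Y_j$ gives $\Pr[X_j\notin\mathcal Y_j]\le\eta$.

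\begin{lemma}\label{lem:drop}
For $0\le i<j\le2$,
\begin{equation}
\Pr[\Pi_i>\Gamma\Pi_j]\le\big((k-1)(j-i)+\one\{i=0\}\big)\epsilon+4k\eta.
\end{equation}
\end{lemma}

\textbf{Proof:} Put $d=j-i\in\{1,2\}$.

\emph{Step 1: a nearly invariant reference distribution.} Define the strictly positive probability distributions
\[
r_0(y)=\frac{\max_xT(y|x)+p_0(y)}{L+1},\qquad r=\frac{\eta}{1+\eta}\sum_{l\ge0}(1+\eta)^{-l}r_0T^l.
\]
Then $rT\le(1+\eta)r$ and $r\ge\eta r_0/2$ pointwise. Hence
\begin{equation}\label{eq:ref}
rT^d\le(1+3\eta)r,\qquad T(y|x)\le\Lambda r(y),\quad\text{where }\Lambda=4L/\eta.
\end{equation}
Let $\nu=\pi\times r$ and $a_l=P_l(S,X_l)/\nu(S,X_l)$. By \eqref{eq:ref}, $P_1\le\Lambda\nu$ and $P_2\le\Lambda\nu$. Since $\nu$ is a probability distribution,
\begin{equation}\label{eq:bottom}
\Pr[a_j\le\eta]\le\eta.
\end{equation}
The set $F=\{P_0\ge\Lambda\nu/\eta\}$ has $P_1(F)\le\Lambda\nu(F)\le\eta$, so $P_0(F)\le\epsilon+\eta$. As $a_1\le\Lambda$ always, we obtain
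\begin{equation}\label{eq:top}
\Pr[a_i\ge\Lambda/\eta]\le\one\{i=0\}\epsilon+\eta.
\end{equation}

\emph{Step 2: crossing one level.} We claim that for every $\gamma>0$,
\begin{equation}\label{eq:cross}
\Pr[a_i\ge\gamma/\eta,\ a_j\le\gamma]\le d\epsilon+4\eta.
\end{equation}
Let $\omega=\min\{P_i,\gamma\nu\}$ and $\omega'=\min\{P_j,\gamma\nu\}$. Then $|\omega'|-|\omega|\le\tv(P_i,P_j)\le d\epsilon$. Also $\omega T^d\le P_j$ and $\omega T^d\le(1+3\eta)\gamma\nu$, so $\omega T^d\le(1+3\eta)\omega'$. On the set $\mathcal B=\{P_j\le\gamma\nu\}$ we have $P_j=\omega'$. Therefore
\[
\big((P_i-\omega)T^d\big)(\mathcal B)=\omega'(\mathcal B)-|\omega|+(\omega T^d)(\mathcal B^c)\le|\omega'|-|\omega|+3\eta\le d\epsilon+3\eta.
\]
On the set $F'=\{P_i\ge\gamma\nu/\eta\}$ we have $\omega\le\eta P_i$, so $\omega(F')\le\eta$. The probability in \eqref{eq:cross} equals $((P_i\one_{F'})T^d)(\mathcal B)$, and $P_i\one_{F'}\le(P_i-\omega)+\omega\one_{F'}$. The claim follows.

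\emph{Step 3: the levels.} Let $G=(\Lambda/\eta)^{1/k}$ and $\gamma_l=\eta G^l$, so that $\gamma_0=\eta$ and $\gamma_k=\Lambda$. Exclude the events in \eqref{eq:bottom} and \eqref{eq:top}, and the events in \eqref{eq:cross} for $\gamma_1,\dots,\gamma_{k-1}$. Then $a_j\in(\gamma_{l-1},\gamma_l]$ for some $1\le l\le k$, and $a_i<\gamma_l/\eta$. Hence $a_i/a_j<G/\eta$. Finally,
\[
\frac{\Pi_i}{\Pi_j}=\frac{a_i}{a_j}M,\qquad M=\frac{r(X_i)\,p_j(X_j)}{p_i(X_i)\,r(X_j)},\qquad\E M\le\sum_y\frac{(rT^d)(y)}{r(y)}p_j(y)\le4.
\]
So $M\le4/\eta$ except with probability $\eta$. Outside all the excluded events, $\Pi_i/\Pi_j\le4G/\eta^2\le\Gamma$. Adding their probabilities proves the lemma. \hfill$\square$

\section{Proof of Theorem \ref{thm:ag}}\label{app:ag}

Let $T$ attain $R^I(\epsilon)=\log L$. Take $k=m-1$, $\eta=\delta/(5m)$ and $N=\lceil L\Gamma\eta^{-4}\rceil$. Then $2N\le64L^{m/(m-1)}\eta^{-8}$, so $\log(2N)$ is at most the bound in the theorem. By Proposition~\ref{prop:dual}(a) and $\tv(P,P_2)\le2\epsilon$, it suffices to approximate $P_2$.

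\emph{Good sets.} Let $\mathcal G_1$ be the set of values $(s,x,y,z)$ of $(S,X_0,X_1,X_2)$ that have positive probability and satisfy
\[
y\in\mathcal Y_1,\qquad z\in\mathcal Y_2,\qquad P_1(s|y)\le(\Gamma/\eta)P_2(s|z).
\]
Let $\mathcal G_2\subseteq\mathcal G_1$ be the subset on which also $P_0(s|x)\le\Gamma P_2(s|z)$. We have
\[
\E[\Pi_1/\Pi_0]\le\sum_{s,x,y}p_0(x)T(y|x)P_1(s|y)=1,
\]
so $\Pr[\Pi_1>\Pi_0/\eta]\le\eta$. Lemma~\ref{lem:drop}, with $(i,j)=(1,2)$ and $(0,2)$ respectively, gives
\begin{equation}\label{eq:good}
\Pr(\mathcal G_1^c)\le(k-1)\epsilon+(4k+2)\eta,\qquad\Pr(\mathcal G_2^c)\le(2k-1)\epsilon+(4k+3)\eta.
\end{equation}

\emph{The code.} Draw $y_1,\dots,y_N$ independently from $p_1$, and put
\[
e(w|x)=\frac{T(y_w|x)\one\{y_w\in\mathcal Y_1\}}{Np_1(y_w)},\qquad Z_x=\sum_we(w|x).
\]
Let the encoder $f(\cdot|x)$ be any probability distribution with $f(w|x)\ge e(w|x)/\max\{1,Z_x\}$. On receiving $w$, the decoder draws $\hat X$ from $T(\cdot|y_w)$.

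Let $\mathcal G$ be $\mathcal G_1$ or $\mathcal G_2$. For nonnegative weights $v(w|x)$, define
\[
Q^v(s,z)=\sum_{x,w}P(s,x)\,v(w|x)\,T(z|y_w)\,\one_{\mathcal G}(s,x,y_w,z).
\]
The law of $(S,\hat X)$ dominates $Q^f$. Its TV distance from $P_2$ is therefore at most $|(P_2-Q^f)_+|$.

The number $Q^e(s,z)$ is an average of $N$ i.i.d.\ nonnegative terms with mean $\Pr[S=s,X_2=z,\mathcal G]\le P_2(s,z)$. By the definition of $\mathcal G_1$, each nonzero term is at most
\[
P_1(s|y_w)T(z|y_w)\le\frac\Gamma\eta P_2(s|z)\cdot\frac L\eta p_2(z)=L\Gamma\eta^{-2}P_2(s,z).
\]
Thus $\operatorname{Var}Q^e(s,z)\le\eta^2P_2(s,z)^2$. Summing over $(s,z)$ gives $\E|(P_2-Q^e)_+|\le\Pr(\mathcal G^c)+\eta$.

Similarly, $\E Z_x\le1$ and $\operatorname{Var}Z_x\le L/(\eta N)\le\eta^2$. Since $\sum_w(e(w|x)-f(w|x))_+\le(Z_x-1)_+$, we get $\E|(Q^e-Q^f)_+|\le\eta$. Hence some codebook satisfies
\begin{equation}\label{eq:cover}
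|(P_2-Q^f)_+|\le\Pr(\mathcal G^c)+2\eta.
\end{equation}
With $\mathcal G=\mathcal G_1$, the regret is at most $2\epsilon+(k-1)\epsilon+(4k+4)\eta\le m\epsilon+\delta$. This proves the bound on $\Rag$.

\emph{A deterministic encoder.} Fix a codebook satisfying \eqref{eq:cover} for $\mathcal G=\mathcal G_2$. Fewer than $N$ symbols have $p_0(x)>1/N$. Give each of them its own message, and let the decoder draw $w$ from $f(\cdot|x)$ itself. For every other $x$, independently draw $w(x)$ from $f(\cdot|x)$ once and for all, and always send it. This encoder is deterministic and has at most $2N$ messages.

Let $f'$ be the resulting conditional law of $w$ given $x$. Over the random choices $w(x)$, the mean of $Q^{f'}(s,z)$ is $Q^f(s,z)$. Its random part is a sum of independent nonnegative terms. By the definition of $\mathcal G_2$, each nonzero term is at most
\[
p_0(x)P_0(s|x)T(z|y_{w(x)})\le\frac1N\,\Gamma P_2(s|z)\cdot\frac L\eta p_2(z)\le\eta^2P_2(s,z).
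\]
Thus $\operatorname{Var}Q^{f'}(s,z)\le\eta^2P_2(s,z)Q^f(s,z)$, and the Cauchy--Schwarz inequality gives $\E\|Q^{f'}-Q^f\|_1\le\eta$. For some choice of the $w(x)$, the regret is therefore at most
\[
2\epsilon+(2k-1)\epsilon+(4k+6)\eta\le(2m-1)\epsilon+\delta.
\]
This completes the proof of the theorem. \hfill$\square$

\emph{Proof of \eqref{eq:family}.} For a real array $Q$, let $\rho(Q)=\sum_y\max_{\varphi\in\mathcal F}\sum_sQ(s,y)\varphi(s)$. This functional is subadditive, satisfies $\rho(QT)\le\rho(Q)$, and is at most the TV distance on differences of probability distributions. Apply the minimax argument of Appendix~\ref{app:dual} with $u\in\mathcal F^{\mathcal X}$. It gives a channel $T$ with $\log\mathcal L(T)\le\Raw^{\mathcal F}(\epsilon)$ and $\rho(P-PT)\le\epsilon$, so $\rho(P-P_2)\le2\epsilon$. For $k=1$, the bound on $\Pr(\mathcal G_1^c)$ in \eqref{eq:good} does not involve $\tv(P,PT)$. The code above with $m=2$ therefore has $\tv(P_2,P_{S\hat X})\le\delta$. On an admissible task with optimal rule $a(x)$, the action $a(\hat X)$ loses at most $\rho(P-P_{S\hat X})\le2\epsilon+\delta$. \hfill$\square$

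\section{Proof of Theorem \ref{thm:post}}\label{app:post}

Let $T$ attain $R^I(\epsilon)=\log L$, and take $k=m-2$ and $\eta=\delta/(4m)$. It suffices to find a deterministic encoder and vectors $g(w)\in\mathbb R^{\mathcal S}$ with
\begin{equation}\label{eq:goal}
\E\|p_{S|X}-g(W)\|_1\le m\epsilon+\delta.
\end{equation}
Indeed, Jensen's inequality gives $\E\|p_{S|W}-g(W)\|_1\le\E\|p_{S|X}-g(W)\|_1$, so the semantic probability distortion is at most the left side of \eqref{eq:goal}. We may use common and local randomness in the construction, since they can afterwards be fixed at their best values.

\emph{A sampled posterior.} For $p_1(y)>0$, let $T^*(x|y)=p_0(x)T(y|x)/p_1(y)$. Then $P_1(s|y)=\sum_xT^*(x|y)P_0(s|x)$. Put $B=\lceil1/\eta\rceil+1$ and $t=\lceil B\Gamma/\eta^2\rceil$. Draw $Bt$ independent samples $x_{b,l}$ from $T^*(\cdot|y)$, and set
\[
g^0_y(s)=\min_{1\le b\le B}\frac1t\sum_{l=1}^tP_0(s|x_{b,l}).
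\]
This is a one-sided variant of the median-of-means estimator. Note that $\|g_y^0\|_1\le1$.

If $P_1(s|y)=0$, then $g_y^0(s)=0$. Otherwise, the ratio $\zeta=P_0(s|x)/P_1(s|y)$ has mean one under $x\sim T^*(\cdot|y)$. Let $\beta(s,y)=\E[\zeta\one\{\zeta>\Gamma\}]$, and let $Z_1,\dots,Z_B$ be the block means of $\zeta$. By Markov's inequality and independence,
\[
\E(\min_bZ_b-1)_+\le\int_1^\infty v^{-B}dv\le\eta.
\]
The block means of $\zeta\one\{\zeta\le\Gamma\}$ are lower bounds on the $Z_b$, with mean $1-\beta(s,y)$ and variance at most $\Gamma/t$. Hence
\[
\E(1-\min_bZ_b)_+\le\beta(s,y)+\sqrt{B\Gamma/t}\le\beta(s,y)+\eta.
\]
Moreover, $\sum_{s,y}P_1(s,y)\beta(s,y)=\Pr[\Pi_0>\Gamma\Pi_1]$. By Lemma~\ref{lem:drop},
\begin{equation}\label{eq:est}
\sum_yp_1(y)\,\E\|P_1(\cdot|y)-g_y^0\|_1\le k\epsilon+(4k+2)\eta.
\end{equation}

\emph{The code.} Let the encoder observe $X=y$, and put $\lambda_y=p_1(y)/p_0(y)$. Call $y$ active if $y\in\mathcal Y_1$ and $0<\lambda_y\le1/\eta$. For inactive $y$, send a null message, decoded as $g=0$.

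For active $y$, send $\hat\lambda_y=\eta\lfloor\lambda_y/\eta\rfloor$ and convey the $Bt$ samples. Since $T^*(\cdot|y)\le(L/\eta)p_0$, each sample can be obtained by rejection sampling from its own common list of proposals with law $p_0$. With lists of length $n=\lceil(L/\eta)\ln(Bt/\eta)\rceil$, the probability that any list is exhausted is at most $\eta$. In that case send the null message. Otherwise send the accepted indices, and let the decoder output $g=\hat\lambda_yg_y^0$.

There are at most $1+(\eta^{-2}+1)n^{Bt}$ messages. Since $Bt=O(\eta^{-8}L^{1/k})$ and $\log n=O(\log(L/\eta))$, the rate is $O(\eta^{-9}L^{1/k}(1+\log L))$, as claimed.

\emph{The error.} Put $\Delta_y=\|P_0(\cdot,y)-P_1(\cdot,y)\|_1$, so that $\sum_y\Delta_y\le2\epsilon$. For active $y$,
\[
p_0(y)\|P_0(\cdot|y)-\hat\lambda_yg_y^0\|_1\le\Delta_y+p_1(y)\|P_1(\cdot|y)-g_y^0\|_1+\eta\,p_0(y).
\]
Exhausted lists add at most $\eta$ to the expected error. An inactive $y$ contributes $p_0(y)$. Those with $\lambda_y>1/\eta$ contribute at most $\eta$ in total. For the other inactive $y$, use $p_0(y)\le\Delta_y+p_1(y)$ and note that their total $p_1$-mass is at most $\eta$. Together with \eqref{eq:est}, the expected error is at most $(k+2)\epsilon+(4k+6)\eta\le m\epsilon+\delta$. This is \eqref{eq:goal}. \hfill$\square$

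\section{Proof of Theorem \ref{thm:walk}}\label{app:walk}

\emph{The task-aware rate.} Let the common randomness be a uniform pair $(\Theta,H')\in\mathbb F_q\times\mathcal H$. Suppose the observation has type $j-1$, where $1\le j\le m$, so that the encoder knows $V_{j-1}$. It sets $t$ equal to $\Theta$ minus the first coordinate of $V_{j-1}$, and computes $v=V_{j-1}+\mu(t)$. It sends $j$, the last $m-1$ coordinates of $v$, and $H'(t)$. The first coordinate of $v$ is $\Theta$, so the decoder can output $(j,v,H',H'(t))$. As $t$ is uniform and independent of $(S,X,H')$, this output and $S$ have exactly the joint law of type $j$.

Types $m$ and $\perp$ use one further message, decoded as $\perp$. The output law agrees with $P$ except that the mass $\epsilon$ of type $0$ has moved to $\perp$. Proposition~\ref{prop:dual}(b) gives the first claim.

For the converse we use a variant of the expander mixing lemma \cite{AC}. Below, $\|\cdot\|$ is the operator norm.

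\begin{lemma}\label{lem:mix}
Let $B=B'+B''$ be a matrix of nonnegative integers, where $\|B'\|\le\lambda$ and all entries of $B''$ lie in $[0,\theta]$. Let $Q$ be a sum of $N$ nonnegative rank-one matrices, with $|Q|\le1$. Then for every $p>0$,
\[
|\min\{Q,pB\}|\le\theta+\lambda\sqrt{pN},
\]
where the minimum is taken entrywise.
\end{lemma}

\textbf{Proof:} Consider one summand $\alpha\beta^\top$, with $\alpha,\beta\ge0$ and total mass $\sigma$. Put $F(s,y)=\min\{\alpha_s\beta_y,p\}$. Since $B$ has nonnegative integer entries, $\min\{\alpha_s\beta_y,pB(s,y)\}\le B(s,y)F(s,y)$.

Let $\tau$ be a Cauchy random variable with $\E e^{\mathrm i\tau v}=e^{-|v|/2}$. When $\alpha_s\beta_y>0$,
\[
F(s,y)=\sqrt{p\,\alpha_s\beta_y}\;e^{-|\ln(\alpha_s\beta_y/p)|/2}=\E\big[p^{1/2-\mathrm i\tau}\alpha_s^{1/2+\mathrm i\tau}\beta_y^{1/2+\mathrm i\tau}\big].
\]
The last expression also gives $F$ at the other entries, if powers of zero are read as zero. The Euclidean norms of the vectors $(\alpha_s^{1/2+\mathrm i\tau})_s$ and $(\beta_y^{1/2+\mathrm i\tau})_y$ have product $\sqrt\sigma$. Hence $\langle B',F\rangle\le\lambda\sqrt{p\sigma}$. Also $\langle B'',F\rangle\le\theta\sigma$.

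Now add over the $N$ summands. The map $v\mapsto\min\{v,b\}$ is subadditive on $v\ge0$, and the masses satisfy $\sum_w\sigma_w\le1$ and $\sum_w\sqrt{\sigma_w}\le\sqrt N$. The lemma follows. \hfill$\square$

\emph{The spectrum of the source.} Let $U_t$ be the permutation matrix of translation by $\mu(t)$ on $\mathbb F_q^m$, and let $A=\sum_tU_t$. Let $\Xi$ be the orthogonal projection onto the vectors with zero sum. Weil's bound \cite[Theorem 5.38]{LN} states that
\[
\Big|\sum_{t\in\mathbb F_q}e^{2\pi\mathrm i\phi(t)/q}\Big|\le(d-1)\sqrt q
\]
for every polynomial $\phi$ over $\mathbb F_q$ of degree $1\le d<q$. The additive characters of $\mathbb F_q^m$ diagonalize $A$, and its eigenvalues at nontrivial characters are such sums with $d\le m$. Thus $\Xi$ commutes with $A$, and $\|\Xi A\|\le(m-1)\sqrt q$.

For $1\le j\le m$, let $B_j(s,(v,h,b))$ be the number of tuples $(t_1,\dots,t_j)$ with $v=s+\sum_l\mu(t_l)$ and $h(t_j)=b$. Conditionally on type $j$, the law of $(S,X)$ is $\varpi_jB_j$, where $\varpi_j=q^{-m-j}/|\mathcal H|$. Also $B_j=A^{j-1}B_1$. By symmetry, $\kappa=\Pr[H(t)=H(t')]$ is the same for all $t\ne t'$. Therefore
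\[
B_1B_1^\top=|\mathcal H|\sum_{t,t'}\Pr[H(t)=H(t')]\,U_tU_{t'}^\top=|\mathcal H|\big(\kappa AA^\top+(1-\kappa)qI\big).
\]
It follows that $\|\Xi B_1\|^2\le|\mathcal H|m^2q$, and hence
\[
\|\Xi B_j\|\sqrt{\varpi_j}\le m^jq^{-m/2}\le m^mq^{-m/2}.
\]
Each entry of $(I-\Xi)B_j$ is a column average of $B_j$. It equals $q^{j-1}|h^{-1}(b)|/q^m\le\lceil q/K\rceil/q\le2/K$. The same two bounds hold for type $0$, with $B_0=I$ and $\varpi_0=q^{-m}$.

\emph{The converse.} Take any $N$-message encoder and any decoder. The law of $(S,\hat X)$ is $\sum_wP_{SW}(s,w)P_{\hat X|W}(\hat x|w)$. Its restriction $Q_j$ to outputs of type $j$ is thus a sum of $N$ nonnegative rank-one matrices. The restriction of $P$ to type $j$ is $\epsilon\varpi_jB_j$, which has mass $\epsilon$. By Lemma~\ref{lem:mix},
\[
\tv(P,P_{S\hat X})\ge\sum_{j=0}^m\big(\epsilon-|\min\{Q_j,\varpi_jB_j\}|\big)\ge(m+1)\Big(\epsilon-\frac2K-m^m\sqrt{N/q^m}\Big).
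\]
Proposition~\ref{prop:dual}(a) completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:tree}}\label{app:tree}

\emph{The task-aware rate.} The common randomness consists of a uniformly random ordered partition of each $[D_i]$ into $K$ equal parts. Given type $i+1$, where $1\le i\le k+1$, the encoder knows $\xi_1,\dots,\xi_i$. It sends $i$, the values $\xi_1,\dots,\xi_{i-1}$, and the index of the part containing $\xi_i$. The decoder obtains an exact observation of type $i$.

Types $0$ and $1$, of total probability $K\epsilon$, share one message. On this message the decoder outputs type $0$ with a uniformly random subset of $[D_1]$ of size $(1-1/K)D_1$. This subset contains $\xi_1$ with probability $1-1/K$, and on that event it has the correct conditional law. This supplies the mass $(K-1)\epsilon$ of type $0$. Type $\perp$ has its own message and is reproduced.

The output law dominates $P$ outside type $k+2$, so its TV distance from $P$ is at most $\epsilon$. There are at most $(k+1)KD^k+2\le(k+2)KD^k$ messages. Proposition~\ref{prop:dual}(b) gives the first claim.

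\emph{The converse.} We use $\tv(p,g)=1-|\min\{p,g\}|$. Condition on a type in $\{0,\dots,k+1\}$ and on the coordinates that it reveals exactly. The revealed subset $\mathcal C$ is then uniform among the subsets of some $[D']$ of size $\theta D'$. Here $D'\ge D$, and $\theta=1-1/K$ for type $0$ and $\theta=1/K$ otherwise.

For $d\in[D']$, let $F_d$ be the set of meanings with the revealed coordinates and with next coordinate $d$. These sets are disjoint and of equal size, and $p_{S|X}$ is uniform on $\bigcup_{d\in\mathcal C}F_d$. Hence
\[
|\min\{p_{S|X},g_w\}|=\sum_{d\in\mathcal C}b_{w,d},\qquad b_{w,d}=\sum_{s\in F_d}\min\Big\{g_w(s),\frac1{\theta D'|F_d|}\Big\}.
\]
We have $0\le b_{w,d}\le1/(\theta D')$ and $\sum_db_{w,d}\le1$, so the sum over $\mathcal C$ has mean at most $\theta$. By Hoeffding's lemma and his comparison of sampling with and without replacement \cite[Theorem 4]{Hoeffding}, this sum is sub-Gaussian about its mean with variance proxy $1/(4\theta D')\le K/(4D)$. The usual bound on the maximum of $N$ sub-Gaussian variables shows that the conditional expectation of $\min_w\tv(p_{S|X},g_w)$ is at least
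\[
1-\theta-\sqrt{K\ln N/(2D)}.
\]
For type $k+2$, it is $1-\E\max_wg_w(S)\ge1-N/|\mathcal S|\ge1-N2^{-D}$.

Now weight the types by their probabilities. The main terms add up to
\[
\epsilon+(k+1)\Big(1-\frac1K\Big)\epsilon+\frac{(K-1)\epsilon}{K}\ge(k+3)\Big(1-\frac1K\Big)\epsilon,
\]
and \eqref{eq:tree} follows. The last assertion is the case $g_w=p_{S|W=w}$. \hfill$\square$

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{app:main}

The upper bounds in Theorem~\ref{thm:main} follow from Theorems~\ref{thm:ag} and \ref{thm:post} with $\delta=(c-m)\epsilon$, together with $R^I(\epsilon)\le\Raw(\epsilon)$.

For the lower bound in \eqref{eq:stair1}, let $\epsilon\le1/(m+1)$ and $\Delta=(m+1-c)\epsilon>0$. Apply Theorem~\ref{thm:walk} with $K=\lceil4(m+1)/\Delta\rceil$. An encoder with regret at most $c\epsilon$ on all tasks must have $(m+1)m^m\sqrt{N/q^m}\ge\Delta/2$. Hence
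\[
\Raw(\epsilon)\le(m-1)\log q+O(1),\qquad\Rag(c\epsilon)\ge m\log q-O(1).
\]
If $m=1$, let $q\to\infty$. If $m\ge2$, Bertrand's postulate provides, for large $R$, an admissible prime $q$ with $\Raw(\epsilon)\le R$ and $\log q\ge R/(m-1)-O(1)$.

For the lower bound in \eqref{eq:stair2}, let $k=\max\{m-2,0\}$, so that $c<k+3$. Choose $K\ge2$ with $(k+3)(1-1/K)>c$, and let $\epsilon_0(c)=1/(k+K+1)$. This is at most $1/(m+1)$. By \eqref{eq:tree}, distortion at most $c\epsilon$ forces $\log N=\Omega(D)$ as $D\to\infty$, while $\Raw(\epsilon)\le k\log D+O(1)$. If $k=0$, let $D\to\infty$. If $k\ge1$, take the largest multiple $D$ of $K$ with $(k+2)KD^k\le2^R$. This gives $\Phi_{\mathrm{post}}(R)=\Omega(2^{R/k})$ and proves Theorem~\ref{thm:main}. \hfill$\square$

For Corollary~\ref{cor}, we have $\bar R^I\le\bar R_{\mathrm{aw}}\le\bar R_{\mathrm{ag}}\le\bar R_{\mathrm{det}}$. Theorem~\ref{thm:ag} with $\delta=\epsilon$ gives $\bar R_{\mathrm{det}}\le\frac m{m-1}\bar R^I$ for every $m\ge2$, so the four rates are equal. Finally, take the $n$th source from Theorem~\ref{thm:tree} with $K=2$, $k=\lfloor\sqrt n\rfloor$, $D=2n^2$ and $\epsilon_n=1/(k+3)$. Then $\epsilon_n\to0$ and $\Raw^{(n)}(\epsilon_n)=O(\sqrt n\log n)$, whereas \eqref{eq:tree} gives $\Rpost^{(n)}(1/4)=\Omega(n^2)$. \hfill$\square$

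\end{appendices}

\end{document}
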